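# A SHORT PROOF OF CONVERGENCE FOR A CORRECTED FEASIBILITY DETERMINATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Szechtman and Yücesan (2008) proposed a sequential algorithm for deciding which of several simulated systems have means above a threshold. Their main theorem says that its sampling fractions converge almost surely to the optimal static fractions. We show that this statement is false as published, even for normal systems. We then prove it, under exactly their two assumptions, once the increment in one recursion is clipped. The proof uses only monotonicity and the strong law of large numbers. It also covers the unmodified algorithm on the event that the steps of that recursion tend to zero. This event has probability tending to one as the warm-up grows, and it always occurs for Bernoulli systems when the initialization is defined. Their second theorem, on the decay rate of the errors, is also false. We prove that the stated rate is attained when the sample sizes of the clipped algorithm are used with fresh replicates.

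## 1 BACKGROUND

In feasibility determination, a simulation budget is divided among $r$ systems, and each is then classified by comparing its sample mean with a threshold. Szechtman and Yücesan (2008), henceforth SY, found the best static division in the large deviations framework of Glynn and Juneja (2004). They also gave a stochastic approximation algorithm that learns it. Their Theorem 1, which we take as the main theorem, asserts that the sampling fractions converge almost surely to the optimal ones. Their Theorem 2, deduced from it, asserts that the errors decay at the optimal static rate.

Neither theorem can be proved as printed, as Section 4 shows. We recover Theorem 1, with its full conclusion and no added distributional assumption, by changing one line of the algorithm. We recover only a weaker form of Theorem 2.

The only earlier argument for Theorem 1 that we know is the outline in SY. It forms two martingale decompositions, argues that a bias series is summable, and twice invokes an ODE convergence theorem (Kushner and Yin 2003, Theorem 5.2.1). It does not verify the boundedness and second moment conditions of that theorem, and it does not treat the moment generating function estimates. Our proof needs no martingales, differential equations or second moments. It rests on one inequality, Eq. (4) below.

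Several of the ideas have precedents. Arguing excursion by excursion in one dimension goes back at least to Blum (1954). Kulkarni and Horn (1996) give an elementary deterministic analysis of stochastic approximation. Goodsell and Hanson (1976) work with first moments, and Karandikar, Rao, and Vidyasagar (2025) derive convergence from strong laws. Adding a noise average to the iterate is a form of the perturbed state device described by Kushner and Yin (2003). Explosion of recursions for a tilting parameter is known in importance sampling (Lemaire and Pagès 2008). Scaling and clipping are standard remedies for instability (Andradóttir 1996, Mai and Johansson 2021).

For selection of the best system, it is known that optimal limiting fractions need not give the optimal error rate (Wu and Zhou 2018, Li and Wan 2026). Degenne (2023) and Goldberger (2026) identify settings in which no algorithm attains that rate on every instance. Our Proposition 4 is an elementary counterpart of Degenne's Bernoulli result.

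Section 2 fixes the notation. Section 3 contains the algorithm and the proof. Section 4 examines normal and Bernoulli systems, and Section 5 concludes.

## 2 OPTIMAL ASYMPTOTIC ALLOCATION

System $i\in\{1,\ldots,r\}$ produces i.i.d. replicates $X_{i,1},X_{i,2},\ldots$ of a variable $X_i$ with finite mean $\mu_i$, independently of the other systems. It is feasible if $\mu_i\ge\gamma$. Let $M_i(t)=Ee^{tX_i}$, let $\mathscr D_i^o$ be the interior of the set where $M_i$ is finite, and let $I_i(x)=\sup_t\{tx-\log M_i(t)\}$. The assumptions of SY are the following.

**A1.** $\mu_i\ne\gamma$ for every $i$.

**A2.** For every $i$, some $\theta_i^*\in\mathscr D_i^o$ satisfies $(\log M_i)'(\theta_i^*)=\gamma$.

Put $Y_i=X_i-\gamma$. For $t\in\mathscr D_i^o$ the variable $Y_ie^{tY_i}$ is integrable, and its mean
$$g_i(t)=E\,Y_ie^{tY_i}$$
is the derivative of the convex function $Ee^{tY_i}$. By A1, $Y_i$ is not almost surely zero, so $g_i$ is strictly increasing. By A2, $g_i(\theta_i^*)=0$. Thus $\theta_i^*$ is the unique minimizer of $Ee^{tY_i}$, and $\theta_i^*\neq0$ by A1. The minimum is therefore less than 1, so that
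$$I_i(\gamma)=\theta_i^*\gamma-\log M_i(\theta_i^*)\in(0,\infty). \tag{1}$$

The optimal static fractions and decay rate found by SY are
$$p_i^*=\frac{\rho}{I_i(\gamma)},\qquad \rho=\Big(\sum_{j=1}^r \frac1{I_j(\gamma)}\Big)^{-1}.$$
We use these formulas only as definitions.

## 3 STOCHASTIC APPROXIMATION ALGORITHM

Each system first receives $\lambda_{i,0}=n_0$ warm-up replicates. Let $\theta_{i,0}$ be the root $t$ of $\sum_{k\le n_0}(X_{i,k}-\gamma)e^{t(X_{i,k}-\gamma)}=0$, and set
$$M_{i,0}=\frac1{n_0}\sum_{k\le n_0}e^{\theta_{i,0}X_{i,k}},\qquad I_{i,0}=\theta_{i,0}\gamma-\log M_{i,0}.$$
Call a warm-up *regular* if it has values strictly on both sides of $\gamma$ and its mean is not $\gamma$. The root is then unique and $I_{i,0}>0$. In all other cases the published algorithm is undefined, and we allow any real $\theta_{i,0}$ and any positive $M_{i,0}$ and $I_{i,0}$.

Write $[z]_c=\max\{-c,\min\{z,c\}\}$, and fix levels $c_k\in(0,\infty]$ with $c_k\to\infty$.

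**Algorithm.** At each stage $n=0,1,\ldots$:

1. Draw $\alpha_n$, equal to $i$ with probability $q_{i,n}=I_{i,n}^{-1}/\sum_jI_{j,n}^{-1}$.

2. For $i=\alpha_n$, put $k=\lambda_{i,n+1}=\lambda_{i,n}+1$, observe $X=X_{i,k}$, and set
$$M_{i,n+1}=M_{i,n}+\frac1k\big(e^{\theta_{i,n}X}-M_{i,n}\big),$$
$$\theta_{i,n+1}=\theta_{i,n}-\frac1k\Big[(X-\gamma)e^{\theta_{i,n}(X-\gamma)}\Big]_{c_k}.$$

3. Set $I_{i,n+1}=\theta_{i,n+1}\gamma-\log M_{i,n+1}$ if this is positive. Otherwise use the fallback value $I_{i,n+1}=\min_jI_{j,n}$.

Systems that are not sampled keep their values. As in SY, a fixed infinite set of stages of density zero is *forced*: at those stages, steps 2 and 3 are applied to every system.

The *published algorithm* is the case $c_k\equiv\infty$. The *clipped algorithm* takes $c_k=\sqrt k$, or any other levels with $c_k\to\infty$ and $c_k/k\to0$. To treat both at once, define the event
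$$S=\{\theta_{i,n+1}-\theta_{i,n}\to0\ \text{ for every } i\}.$$
For the clipped algorithm $S$ always occurs, because the step taken at sample size $k$ has length at most $c_k/k$.

**Theorem 1** *Assume A1 and A2. For the clipped algorithm, almost surely,*
$$\theta_{i,n}\to\theta_i^*,\qquad I_{i,n}\to I_i(\gamma),\qquad \frac{\lambda_{i,n}}n\to p_i^*\qquad(i=1,\ldots,r). \tag{2}$$
*For the published algorithm, (2) holds almost surely on $S$.*

**Proof:** We work on $S$ and establish the three limits in turn. The forced stages ensure that each system is sampled infinitely often. For the first two limits we fix a system, drop $i$, and index its iterates by its own sample size $k\ge n_0$.

*First limit.* With $Y_k=X_k-\gamma$, the recursion is
$$\theta_k=\theta_{k-1}-\frac{h_k(\theta_{k-1})}k,\qquad h_k(t)=\big[Y_ke^{tY_k}\big]_{c_k}, \tag{3}$$
and each $h_k$ is nondecreasing. Fix $b>\theta^*$ in $\mathscr D^o$ and let $A_k=k^{-1}\sum_{j\le k}h_j(b)$. The strong law for $Z_j=Y_je^{bY_j}$ gives $A_k\to g(b)>0$ almost surely. Clipping does not affect this limit: for any constant $C$, it eventually changes $Z_j$ by at most $(|Z_j|-C)^+$, whose mean tends to zero as $C\to\infty$.

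Since $h_k(b)/k=A_k-A_{k-1}+A_{k-1}/k$, monotonicity gives
$$\theta_k+A_k\ \le\ \theta_{k-1}+A_{k-1}-\frac{A_{k-1}}k\qquad\text{whenever }\theta_{k-1}\ge b. \tag{4}$$
If $\theta_k\ge b$ for all large $k$, summing (4) gives $\theta_k\to-\infty$, a contradiction. Hence $\theta_k<b$ infinitely often.

Now take a large $k$ with $\theta_k\ge b$, and let $m$ be the start of the current excursion, so that $\theta_{m-1}<b\le\theta_m,\ldots,\theta_k$. Then $m\to\infty$ with $k$. Once $A_j>0$ for all $j\geq m$, Eq. (4) gives $\theta_k+A_k\le\theta_m+A_m$, and so
$$\theta_k\le b+(\theta_m-\theta_{m-1})+(A_m-A_k). \tag{5}$$
Both differences tend to zero, so $\limsup\theta_k\le b$. Letting $b\downarrow\theta^*$ along a sequence yields $\limsup\theta_k\le\theta^*$. Changing the signs of both $Y$ and $\theta$ preserves (3), so also $\liminf\theta_k\ge\theta^*$.

*Second limit.* The recursion for $M_k$ sums to
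$$kM_k=n_0M_{n_0}+\sum_{j=n_0+1}^ke^{\theta_{j-1}X_j}. \tag{6}$$
Take $a<\theta^*<b$ in $\mathscr D^o$. For large $j$, the mean value theorem gives
$$\big|e^{\theta_{j-1}X_j}-e^{\theta^*X_j}\big|\le|\theta_{j-1}-\theta^*|\,G_j,\qquad G_j=|X_j|\big(e^{aX_j}+e^{bX_j}\big).$$
The $G_j$ are i.i.d. and integrable, so their averages are bounded and the averages of these errors tend to zero. The strong law now gives $M_k\to M(\theta^*)$. By (1), $\theta_k\gamma-\log M_k\to I(\gamma)>0$. The fallback is thus used only finitely often, and $I_{i,n}\to I_i(\gamma)$.

*Third limit.* Realize step 1 with i.i.d. uniform variables $U_n$, so that $\alpha_n\le i$ exactly when $U_n\le q_{1,n}+\cdots+q_{i,n}$. By the second limit, this sum tends to $s_i=p_1^*+\cdots+p_i^*$. Writing $J$ for the indicator function, we have for each rational $\varepsilon>0$ and all large $n$
$$J(U_n\le s_i-\varepsilon)\le J(\alpha_n\le i)\le J(U_n\le s_i+\varepsilon).$$
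By the strong law, $\{\alpha_n\le i\}$ has limiting frequency $s_i$, so $\{\alpha_n=i\}$ has limiting frequency $p_i^*$. The warm-up and the forced stages add only $o(n)$ to $\lambda_{i,n}$. $\otimes$

This completes the main proof. The rest of the paper concerns its scope.

**Remark 1.** A convergent sequence has vanishing steps. Up to a null set, $S$ is therefore exactly the event on which the published algorithm satisfies all of (2).

**Remark 2.** Second moments are not available under A1 and A2. If $X$ is exponential with mean 1 and $\gamma=3$, then $\theta^*=2/3$, and $Ye^{\theta^*Y}$ has infinite variance.

**Remark 3.** SY also suggest the rule $\alpha_n=\arg\min_i\lambda_{i,n}I_{i,n}$. Theorem 1 holds for it too. The first two limits are unaffected, and they give $\max_{m\le n}\lambda_{i,m}|I_{i,m}-I_i(\gamma)|=o(n)$. Comparing systems $i$ and $j$ at the last unforced stage before $n$ at which $i$ was chosen gives $\lambda_{i,n}I_i(\gamma)\le\lambda_{j,n}I_j(\gamma)+o(n)$. If there is no such stage, this holds because $\lambda_{i,n}=o(n)$. These inequalities and $\sum_i\lambda_{i,n}=n+o(n)$ give the third limit.

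SY observed in their experiments that adequate initialization is important. Inequality (5) gives a reason.

**Proposition 1** *Under A1 and A2, the published algorithm satisfies $P(S)\to1$ as $n_0\to\infty$.*

**Proof:** Use the same replicates for every $n_0$, and fix a system. Choose $a<\theta^*<b$ with $0\notin[a,b]$, and $\delta>0$, such that $K=[a-3\delta,b+3\delta]\subset\mathscr D^o$. Write $A_k(t)=k^{-1}\sum_{j\le k}h_j(t)$.

The maximum of $|h_k|$ on $K$ is attained at an endpoint. These maxima are therefore i.i.d. and integrable, hence almost surely $o(k)$. So there is an almost surely finite $N$, not depending on $n_0$, such that for all $k\ge N$
$$\max_K|h_k|\le\delta k,\qquad A_k(a)<0<A_k(b),\qquad |A_k(t)-g(t)|\le\delta\ \text{ for }t=a,b.$$

Suppose $n_0\ge N$. The warm-up root is the zero of $A_{n_0}(\cdot)$, so it lies in $(a,b)$ and the warm-up is regular. If $\theta_{n_0},\ldots,\theta_{k-1}\in K$, then all steps up to index $k$ have length at most $\delta$. Eq. (5) and its mirror image then give $\theta_k\in K$. By induction the iterates never leave $K$, so the steps tend to zero. With $N_i$ denoting the threshold of system $i$, we obtain $P(S)\ge P(\max_iN_i\le n_0)\to1$. $\otimes$

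We turn to the error rate. Let $e_i(k)$ be the probability that the mean of a fixed number $k$ of replicates misclassifies system $i$. Given the algorithm's sample sizes, $\sum_ie_i(\lambda_{i,n})$ is the expected number of errors in an independent experiment that uses those sizes.

**Theorem 2** *Assume A1 and A2. Almost surely for the clipped algorithm, and almost surely on $S$ for the published one,*
$$\frac1n\log\sum_{i=1}^re_i(\lambda_{i,n})\to-\rho.$$

**Proof:** Cramér's theorem (Dembo and Zeitouni 1998, Theorem 2.2.3) states that the sample means of i.i.d. real variables obey the large deviations principle with rate function $I_i$. This function is convex, nonnegative, and zero at $\mu_i$. It is finite, hence continuous, near $\gamma$, because $(\log M_i)'$ takes all values near $\gamma$. Its infimum over the wrong side of $\gamma$ is therefore $I_i(\gamma)$, whether or not the endpoint is included.

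Thus $k^{-1}\log e_i(k)\to-I_i(\gamma)$. By Theorem 1, $n^{-1}\log e_i(\lambda_{i,n})\to-p_i^*I_i(\gamma)=-\rho$ for each $i$, and the sum of these $r$ terms has the same rate. $\otimes$

Theorem 2 of SY makes a different claim. If $W_n$ is the expected number of systems misclassified by the algorithm's own sample means at stage $n$, it asserts that
$$\frac1n\log W_n\to-\rho. \tag{7}$$
The outline there takes expectations in a bound that holds only from a random stage onward. Proposition 4 shows that (7) is false.

## 4 NORMAL AND BERNOULLI EXAMPLES

We examine the two families used by SY. Both satisfy A2, provided that in the Bernoulli case $\gamma$ and the means lie in $(0,1)$. For normal systems, the published algorithm can converge to the wrong fractions.

**Proposition 2** *Let $\gamma=0$ and $X_i\sim N(\mu_i,1)$ with $\mu_i\ne0$. Take any $n_0\ge2$ and any schedule of forced stages. With positive probability, all warm-ups are regular and the published algorithm has $\lambda_{i,n}/n\to1/r$ for every $i$.*

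Here $I_i(\gamma)=\mu_i^2/2$. For $(\mu_1,\mu_2)=(1,2)$ we have $p^*=(4/5,1/5)$, so Theorem 1 of SY fails.

**Proof:** Fix a system and index by sample size. For $L$ a power of two, call the block $L<k\le2L$ *good* if its replicates take both signs and all satisfy $|X_k|\ge L^{-2}$. A block fails to be good with probability at most $L^{-1}+2\beta^L$, where $\beta=\max\{P(X>0),P(X<0)\}<1$. These bounds are summable over powers of two. Hence we can fix a power of two $L_0>\max\{n_0,2^{11}\}$ such that, with positive probability, all blocks with $L\ge L_0$ are good.

With positive probability, the warm-up is regular and $|\theta_{L_0}|\ge L_0^8$. Indeed, whatever the value of $\theta_{L_0-1}$, the next step is a continuous unbounded function of the normal variable $X_{L_0}$. This event is independent of the blocks just considered, so both events occur together with positive probability. Assume that they do.

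Let $k$ lie in a good block $(L,2L]$ with $L\ge L_0$, and suppose $|\theta_{k-1}|\ge L^8$. There are two cases.

- If $\theta_{k-1}X_k<0$, the iterate keeps its sign and grows in absolute value.
- If $\theta_{k-1}X_k>0$, the inequality $e^x\ge x^2/2$ shows that the step has length at least
$$\frac{|X_k|^3\theta_{k-1}^2}{2k}\ge\frac{\theta_{k-1}^2}{4L^7}\ge\frac L4|\theta_{k-1}|\ge2^9|\theta_{k-1}|.$$
Hence $|\theta_k|\ge2^8|\theta_{k-1}|$.

The second case occurs at least once in the block, because the first preserves the sign of the iterate and the replicates take both signs. Thus $|\theta_L|\ge L^8$ implies $|\theta_{2L}|\ge(2L)^8$, and the argument applies to every block from $L_0$ on.

The second case also adds a term of size at least $\exp(L^6)\ge4L$ to (6). So $M_k\ge1$ throughout the next block, and hence for all $k>2L_0$. Since $\gamma=0$, all these updates use the fallback.

By independence, with positive probability this happens to all systems. From some stage on, every update then replaces $I_{i,n}$ by $\min_jI_{j,n}$. After the next forced stage the estimates are all equal, and they stay equal. Thereafter $q_{i,n}=1/r$, and the strong law for the $U_n$ gives $\lambda_{i,n}/n\to1/r$. $\otimes$

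For Bernoulli systems, Theorem 1 of SY is true whenever their initialization is defined.

**Proposition 3** *Let $X_i\sim\mathrm{Bernoulli}(\mu_i)$, with $\mu_i,\gamma\in(0,1)$ and $\mu_i\neq\gamma$. For the published algorithm, $S$ occurs whenever all warm-ups are regular.*

**Proof:** Fix a system and index by sample size. Regularity forces $n_0\ge2$. Let $y,y'$ be the two values of $X-\gamma$, in either order. They have opposite signs and $|y|+|y'|=1$. We show by induction that $|y|e^{y\theta_k}\le k$ for both choices of $y$.

At $k=n_0$, the root equation reads $\ell|y|e^{y\theta_k}=\ell'|y'|e^{y'\theta_k}$, with counts $1\le\ell,\ell'\le n_0$. One exponent is nonpositive, so both sides are at most $n_0$, which gives the bound.

If the bound holds at $k$, the next step has length at most 1. So $y\theta_k<0$ implies $y\theta_{k+1}\le1$. If $y\theta_k\ge0$, then $y\theta$ increases only when $y'$ is observed, and then by $|yy'|e^{y'\theta_k}/(k+1)\le1/(4(k+1))$. In either case,
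$$y\theta_{k+1}\le\max\Big\{1,\ y\theta_k+\frac1{4(k+1)}\Big\}. \tag{8}$$
Thus $|y|e^{y\theta_{k+1}}\le\max\{e,\,ke^{1/(k+1)}\}\le k+1$, which completes the induction. Iterating (8) gives $y\theta_k\le\frac14\log k+O(1)$, so the steps are $O(k^{-3/4})$. $\otimes$

Claim (7) nevertheless fails for Bernoulli systems, and changing the sampling rule does not restore it. Consider any rule that chooses systems using only past observations and its own independent randomization. Suppose that by stage $n$ it draws at most $T_n=n+o(n)$ replicates in all, with $T_n$ deterministic. Suppose also that by some fixed stage it has drawn at least four from each system. The published and clipped algorithms both qualify.

**Proposition 4** *Let $r=2$, $\gamma=0.7$ and $\varepsilon=2^{-10}$. There is $\delta\in(0,0.3)$ such that every rule of this kind has*
$$\limsup_{n\to\infty}\frac1n\log W_n>-\rho$$
*on one of the two Bernoulli instances with means $(\varepsilon,1-\delta)$ and $(1-\delta,\varepsilon)$.*

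**Proof:** A Bernoulli system with mean $\mu$ has
$$I(\gamma)=\gamma\log\frac\gamma\mu+(1-\gamma)\log\frac{1-\gamma}{1-\mu}\ \ge\ \gamma\log\frac1\mu-\log2.$$
So $I(\gamma)\ge6\log2$ for $\mu=\varepsilon$, while $I(\gamma)\to\infty$ as $\mu\to1$. We can therefore fix $\delta$ so small that $\rho>5\log2-\log(1-\delta)$.

Run the rule on a script in which each system returns $0,1,1,1,\ldots$. At stage $n$, one of the two systems has at most $T_n/2$ replicates. Hence there is a system $j$ such that, for infinitely many $n$, the event
$$B_n=\{\text{the scripted run has }\lambda_{j,n}\le T_n/2\}$$
has probability at least $1/2$. This event depends only on the rule's randomization.

Take the instance with $\mu_j=\varepsilon$. Let $C_n$ be the event that the first $\lfloor T_n/2\rfloor$ replicates of system $j$ and the first $\lfloor T_n\rfloor$ of the other system agree with the script. It is independent of $B_n$.

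On $B_n\cap C_n$, the actual and scripted runs coincide up to stage $n$. For large $n$, the infeasible system $j$ then has sample mean at least $3/4$ and is misclassified. Thus, for infinitely many $n$,
$$W_n\ge\tfrac12(1-\varepsilon)\,\delta\,\varepsilon^{T_n/2}(1-\delta)^{T_n}.$$
It follows that $\limsup n^{-1}\log W_n\ge-5\log2+\log(1-\delta)>-\rho$. $\otimes$

The scripted warm-up is regular for every $n_0\ge2$. Neither counterexample therefore depends on how irregular warm-ups are handled.

## 5 CONCLUDING REMARKS

With one increment clipped, the algorithm of SY learns the optimal static fractions under A1 and A2 alone, and the strong law is the only limit theorem needed to prove it. Without clipping, the same proof applies on the event that the steps vanish. Proposition 2 shows that some modification or restriction is unavoidable. The learned sample sizes attain the optimal static rate on fresh replicates. We have not determined the true decay rate when the same replicates are used for both allocation and classification.
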